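\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\D}{\bm{D}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\zero}{\bm{0}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A First-Order Proof of Threshold Saturation\\
for Coupled Monotone Gradient Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
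\maketitle

\begin{abstract}
Spatial coupling allows many iterative decoders to succeed up to a
threshold set by a potential function of the uncoupled system. Yedla,
Jian, Nguyen, and Pfister proved this for vector recursions whose
updates are smooth, monotone, scaled gradients, once the coupling width
exceeds an explicit constant divided by the energy gap. Their argument
uses an auxiliary one-sided system and a second-order expansion of a
coupled potential.

This paper gives a shorter proof of the full theorem that uses neither.
We take the running maximum of a coupled fixed point and sum two
first-order inequalities along it. The updates need only be continuous,
non-decreasing, scaled gradients that map the unit cube into itself and
fix the origin. The resulting constant contains no derivatives, is never
larger than the original one, and cannot be reduced by a uniform factor
over this wider class.
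\end{abstract}

\section{Introduction}

Spatially-coupled codes originate in the low-density parity-check (LDPC)
convolutional codes of~\cite{FZ99}, which have unusually good
belief-propagation thresholds when terminated~\cite{LSCZ10}. Kudekar,
Richardson, and Urbanke explained why: for long chains and wide coupling,
the threshold of a coupled regular ensemble on the binary erasure channel
(BEC) tends to the optimal-decoding threshold of the underlying
ensemble~\cite{KRU11}. They named the effect \emph{threshold saturation}
and later treated all binary memoryless symmetric channels~\cite{KRU13}.

Potential functions, which appear in this context
in~\cite{TTK11,DJM11}, lead to more general results. Yedla, Jian, Nguyen,
and Pfister used them to prove saturation for scalar
recursions~\cite{YJNP-scalar,YJNP-maxwell} and for vector
recursions~\cite{YJNP-vector}. Following~\cite{KRU11}, they dominate the
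chain by a one-sided system that converges to a monotone profile. They
then define a potential for the whole chain, compute how it changes when
the profile is shifted, and compare the answer with a Taylor expansion
controlled by a Hessian bound. This scheme extends to message
densities~\cite{KYMP14} and remains in current use~\cite{Kasai-MN}.

A second line of work integrates along the profile. Kudekar, Richardson,
and Urbanke developed such spatial integration, in continuous and
discrete form, for scalar systems whose updates are merely
monotone~\cite{KRU-wave}. The closest result to ours is Kasai's recent
identity for monotone vector profiles on the real
line~\cite[Lem.~3.1]{Kasai-multi}. It shows that, if a profile lies below
its own update, then the potential at its right end is at most that at
its left end. The identity has a short proof. However, that paper, whose
goal is multidimensional coupling, reaches discrete systems through a
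capped auxiliary iteration, a discretization estimate, and a contraction
hypothesis near zero. Its sufficient width is not expressed through the
energy gap.

In this paper, we prove the main theorem of~\cite{YJNP-vector}, including
its bound on the width, directly on the discrete chain. There are two
steps. First, the running maximum of any coupled fixed point is monotone
and lies below its own unterminated update, so no auxiliary coupled
system has to be iterated. Second, along a monotone profile, the two
parts of the single-system potential are bounded by finite Riemann sums
whose difference is at most a constant over the coupling width. Thus
there is no coupled potential, Hessian, or continuum limit.

The first step is an instance of the standard fact that a maximum of
subsolutions of a monotone equation is a subsolution; we have not seen it
applied to this theorem. The second is a discrete counterpart of Kasai's
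identity. It can also be read as the shift computation
of~\cite{YJNP-vector} with monotonicity in place of Taylor's theorem. The
proof below invokes no result from these papers.

\section{A First-Order Proof of Threshold Saturation}
\label{sec:single}

This section sets up the uncoupled recursion and proves the two facts
about it that we need. Coupling enters in Section~\ref{sec:coupled}.

\subsection{Notation}

Let $\Xc=[0,1]^d$ and $\Ec=[0,1]$. Points of $\Xc$ are row vectors. The
order $\preceq$ and all maxima of vectors are taken coordinate by
coordinate. We fix a $d\times d$ diagonal matrix $\D$ with positive
diagonal and put $\ip{\x}{\y}=\x\D\y^{\top}$. Thus
$\ip{\va}{\y}\le\ip{\vb}{\y}$ whenever $\va\preceq\vb$ and
$\y\succeq\zero$. Primes denote derivatives in the vector argument, and
$\norm{\cdot}_\infty$ is the largest absolute row sum of a matrix. The
parameter $\epsilon\in\Ec$ is dropped from the notation while it is held
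fixed.

\subsection{Single-System Potential}

\begin{definition}
\label{def:system}
Maps $\f:\Xc\times\Ec\to\Xc$ and $\g:\Xc\to\Xc$ form a \emph{monotone
gradient system}, with recursion
$\x^{(\ell+1)}=\f(\g(\x^{(\ell)});\epsilon)$, if
\begin{enumerate}
\item[i)] $\f$ and $\g$ are continuous and non-decreasing in $\x$, and
  $\f$ is non-decreasing in $\epsilon$;
\item[ii)] $\f(\zero;\epsilon)=\g(\zero)=\zero$;
\item[iii)] $\f\D=F'$ and $\g\D=G'$ for real functions $F(\x;\epsilon)$
  and $G(\x)$ that vanish at $\x=\zero$.
\end{enumerate}
The \emph{vector admissible systems} of~\cite{YJNP-vector} are those for
which, in addition, $\f$ and $\g$ are $C^2$, $\f(\x;0)=\zero$, and
$\f(\x;\epsilon)$ increases strictly with $\epsilon$ when $\x\neq\zero$.
\end{definition}

\begin{definition}[cf.~\cite{YJNP-vector}]
\label{def:potential}
Put $H(\x)=\ip{\x}{\g(\x)}-G(\x)$, and let $\Fc(\epsilon)$ be the set of
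non-zero solutions of $\x=\f(\g(\x);\epsilon)$. The \emph{potential}, the
\emph{energy gap}, and the \emph{potential threshold} are
\begin{align*}
U(\x;\epsilon)&=H(\x)-F(\g(\x);\epsilon),\\
\Delta E(\epsilon)&=\inf\{U(\x;\epsilon)\mid\x\in\Fc(\epsilon)\},\\
\epsilon^*&=\sup\{\epsilon\in\Ec\mid\Delta E(\epsilon)\ge0\},
\end{align*}
where $\inf\emptyset=+\infty$ and $\sup\emptyset=0$.
\end{definition}

\begin{lemma}
\label{lem:tangent}
If $\va,\vb\in\Xc$ and $\va\preceq\vb$, then
\begin{align}
F(\vb)-F(\va)&\ge\ip{\f(\va)}{\vb-\va},\label{eq:F}\\
H(\vb)-H(\va)&\le\ip{\vb}{\g(\vb)-\g(\va)}.\label{eq:H}
\end{align}
\end{lemma}
\begin{IEEEproof}
The left side of~\eqref{eq:F} equals
$\int_0^1\ip{\f(\va+t(\vb-\va))}{\vb-\va}\,\mathrm{d}t$, and the
integrand is smallest at $t=0$. In the same way,
$G(\vb)-G(\va)\ge\ip{\g(\va)}{\vb-\va}$, which rearranges
to~\eqref{eq:H}.
\end{IEEEproof}

\begin{lemma}
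\label{lem:gap}
If $\va\in\Xc$ is non-zero and $\va\preceq\f(\g(\va))$, then
$U(\va)\ge\Delta E$.
\end{lemma}
\begin{IEEEproof}
Let $\vb=\f(\g(\va))$. Applying~\eqref{eq:H} to $\va\preceq\vb$
and~\eqref{eq:F} to $\g(\va)\preceq\g(\vb)$ gives
\[
U(\vb)-U(\va)\le\ip{\vb-\f(\g(\va))}{\g(\vb)-\g(\va)}=0.
\]
Since $\vb\preceq\f(\g(\vb))$, this step can be repeated. Hence the
iterates of $\va$ are non-decreasing and their potentials are
non-increasing. By continuity, their limit is a point of $\Fc(\epsilon)$
with potential at most $U(\va)$.
\end{IEEEproof}

\begin{corollary}
\label{cor:sign}
If $\epsilon<\epsilon^*$, then $\Delta E(\epsilon)\ge0$.
\end{corollary}
\begin{IEEEproof}
Choose $\epsilon'>\epsilon$ with $\Delta E(\epsilon')\ge0$, and let
$\x\in\Fc(\epsilon)$. Then $\x\preceq\f(\g(\x);\epsilon')$. Also,
$F(\y;\epsilon)=\int_0^1\ip{\f(t\y;\epsilon)}{\y}\,\mathrm{d}t$ is
non-decreasing in $\epsilon$. With Lem.~\ref{lem:gap}, this gives
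\begin{equation}
\label{eq:sign}
U(\x;\epsilon)\ge U(\x;\epsilon')\ge\Delta E(\epsilon')\ge0.
\end{equation}
Now take the infimum over $\x$.
\end{IEEEproof}

\begin{remark}
In~\cite{YJNP-vector}, the gap is written as a minimum. If the
coordinates of $\f(\y;\epsilon)$ increase strictly with $\epsilon$ for
$\y\ne\zero$, then the first inequality in~\eqref{eq:sign} is strict,
because $\g(\x)\ne\zero$. In that case, the minimum is positive for
$\epsilon<\epsilon^*$ whenever it exists. Lem.~\ref{lem:gap} and
Cor.~\ref{cor:sign} are the parts of~\cite[Lems.~1--5]{YJNP-vector} that
the theorem needs. For scalar systems, a related convexity proof that the
potential decreases is given in~\cite{KRU-wave}.
\end{remark}

\section{Coupled-System Fixed Points}
\label{sec:coupled}

We now show that the coordinatewise maximum of a coupled fixed point has
single-system potential at most a constant over the coupling width. By
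Lem.~\ref{lem:gap}, this forces the maximum to vanish when the gap is
positive and the coupling is wide.

\begin{definition}[cf.~\cite{KRU11,YJNP-vector}]
\label{def:coupled}
For integers $L\ge0$ and $w\ge1$, the \emph{coupled system} has one
vector in $\Xc$ at each position $-L\le i\le L+w-1$. It starts from
$\z_i^{(0)}=\one$ and evolves by
\begin{equation}
\label{eq:coupled}
\z_i^{(\ell+1)}=\frac1w\sum_{\substack{0\le k<w\\ |i-k|\le L}}
\f\Bigg(\frac1w\sum_{j=0}^{w-1}\g\big(\z^{(\ell)}_{i-k+j}\big);
\epsilon\Bigg).
\end{equation}
\end{definition}

For admissible systems, this is the recursion
of~\cite[Def.~9]{YJNP-vector}, where the terms with $|i-k|>L$ are removed
by giving them the parameter $0$.

\begin{lemma}
\label{lem:main}
Let $(\z_i)$ be a fixed point of~\eqref{eq:coupled}, and let
$\vm=\max_i\z_i$. Then $\vm\preceq\f(\g(\vm))$ and
\[
U(\vm)\le\tfrac1w\ip{\f(\g(\vm))}{\g(\vm)}.
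\]
\end{lemma}
\begin{IEEEproof}
Put $\z_i=\zero$ outside the chain. For $i\in\mathbb{Z}$, define the
running maximum $\x_i=\max_{n\le i}\z_n$ and its unterminated update
$\vu_i$ by
\[
\y_i=\frac1w\sum_{j=0}^{w-1}\g(\x_{i+j}),\qquad
\vu_i=\frac1w\sum_{k=0}^{w-1}\f(\y_{i-k}).
\]
The sequences $\x_i$, $\y_i$, $\vu_i$ are non-decreasing in $i$. Far to
the left they equal $\zero$, and far to the right they equal $\vm$,
$\g(\vm)$, $\f(\g(\vm))$, respectively.

The right side of~\eqref{eq:coupled} can only grow if we replace $\z$ by
$\x$ and drop the condition $|i-k|\le L$. Hence
$\z_n\preceq\vu_n\preceq\vu_i$ for all $n\le i$, and so
$\x_i\preceq\vu_i$. For large $i$, this is the first claim. Moreover,
$\f(\y_{i+1})$ is the only term of the average $\vu_{i+1}$ that is not a
term of $\vu_i$. Therefore
\begin{equation}
\label{eq:step}
\x_{i+1}\preceq\vu_{i+1}\preceq\vu_i+\tfrac1w\f(\g(\vm)).
\end{equation}

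Let $\vd_i=\g(\x_{i+1})-\g(\x_i)\succeq\zero$. Only finitely many
$\vd_i$ are non-zero, their sum is $\g(\vm)$, and
$\y_{i+1}-\y_i=\frac1w\sum_{j=0}^{w-1}\vd_{i+j}$. Summing~\eqref{eq:H}
along $(\x_i)$ and~\eqref{eq:F} along $(\y_i)$ gives
\begin{align*}
H(\vm)&\le\sum_{i}\ip{\x_{i+1}}{\vd_i},\\
F(\g(\vm))&\ge\frac1w\sum_{j=0}^{w-1}\sum_{i}\ip{\f(\y_i)}{\vd_{i+j}}
=\sum_{i}\ip{\vu_i}{\vd_i},
\end{align*}
where the last step replaces $i$ by $i-j$. Subtracting and
using~\eqref{eq:step}, we obtain
\[
U(\vm)\le\sum_i\ip{\x_{i+1}-\vu_i}{\vd_i}
\le\tfrac1w\ip{\f(\g(\vm))}{\g(\vm)},
\]
which is the second claim.
\end{IEEEproof}

For a monotone gradient system, define
\[
C(\epsilon)=\ip{\f(\g(\one);\epsilon)}{\g(\one)}\le\mathrm{Tr}(\D).
\]
For an admissible system, the constant used in~\cite{YJNP-vector} is
\[
K_{\f,\g}=\norm{\D}_\infty\big(g'_m+g''_m+2(g'_m)^2f'_m\big),
\]
where $g'_m$, $g''_m$, and $f'_m$ are the suprema over $\Xc$ of
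$\norm{\g'}_\infty$, $\norm{\g''}_\infty$, and
$\norm{\f'(\cdot\,;\epsilon)}_\infty$. Case~ii) below
is~\cite[Thm.~1]{YJNP-vector}. Its lower bound on $w$ is read as
$+\infty$ if the gap is zero.

\begin{theorem}
\label{thm:main}
Suppose that either
\begin{enumerate}
\item[i)] $(\f,\g)$ is a monotone gradient system and
  $w\,\Delta E(\epsilon)>C(\epsilon)$, or
\item[ii)] $(\f,\g)$ is a vector admissible system,
  $\epsilon<\epsilon^*$, and $w>dK_{\f,\g}/(2\Delta E(\epsilon))$.
\end{enumerate}
Then, for every $L$, the coupled system has no non-zero fixed point, and
its iterates converge to zero.
\end{theorem}
\begin{IEEEproof}
In case~i), suppose that a fixed point has maximum $\vm\ne\zero$. Then
Lems.~\ref{lem:gap} and~\ref{lem:main} give
\[
\Delta E\le U(\vm)\le\tfrac1w\ip{\f(\g(\vm))}{\g(\vm)}\le C/w,
\]
a contradiction. The update~\eqref{eq:coupled} is monotone and continuous
and starts from the largest state. So the iterates decrease to a fixed
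point, which must be zero.

In case~ii), Cor.~\ref{cor:sign} turns the hypothesis on $w$ into
$w\,\Delta E>dK_{\f,\g}/2$. By the mean value theorem, the entries of
$\g(\one)$ are at most $g'_m$, and those of $\f(\g(\one))$ are at most
$f'_mg'_m$. Hence
\[
C\le d\norm{\D}_\infty(g'_m)^2f'_m\le dK_{\f,\g}/2,
\]
and case~i) applies.
\end{IEEEproof}

\begin{remark}
\label{rem:sharp}
In case~i), $C$ cannot be replaced by $\theta C$ for any $\theta<1$. To
see this, fix $w$ and $0<\eta<1/w$, and take $d=1$ and $\D=1$. Choose
smooth non-decreasing maps $f,g:[0,1]\to[0,1]$, independent of
$\epsilon$, such that $g=0$ on $[0,1/w-\eta]$, $g(1/w)=1$, $f=0$ on
$[0,1-\eta]$, and $f(1)=1$. Then $C=1$. The first iterate
of~\eqref{eq:coupled} is at least $1/w$ at every position, so it is a
non-zero fixed point. On the other hand, each $x\in\Fc(\epsilon)$ has
$g(x)>1-\eta$, and so
\[
H(x)=\int_0^x\big(g(x)-g(s)\big)\,\mathrm{d}s
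\ge\big(\tfrac1w-\eta\big)(1-\eta).
\]
Since $F\le\eta$, we get $w\,\Delta E\ge1-3w\eta$, which exceeds $\theta$
for small $\eta$. This example is not admissible, and it does not show
that the bound is tight for any particular code.
\end{remark}

\section{Applications}

Case~i) of Theorem~\ref{thm:main} gives widths that can be read off from
the gap and the node degrees. For the $(3,6)$-regular ensemble on the
BEC, $f(x;\epsilon)=\epsilon x^2$ and $g(x)=1-(1-x)^5$. With $\D=1$, one
has $C=\epsilon$, whereas $dK_{\f,\g}/2=12.5+50\epsilon$. We now bound
$C$ for the three families treated in~\cite[Sec.~IV]{YJNP-vector}, from
which the recursions and their potentials are taken. Throughout, all bit
nodes have degree at least two, so that $\f(\zero;\epsilon)=\zero$, and
each erasure rate $\epsilon_k$ is a non-decreasing function of
$\epsilon$.

\subsection{Noisy Slepian-Wolf Problem with Erasures}

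For $k=1,2$, let code $k$ have edge degree distributions
$(\lambda_k,\rho_k)$, bit-node degree distribution $\Lambda_k$, and
average bit degree $d_k=\Lambda_k'(1)$, so that
$\Lambda_k'=d_k\lambda_k$. Density evolution for the joint decoder has
$g_k(\x)=1-\rho_k(1-x_k)$ and
\begin{equation}
\label{eq:twouser}
f_k(\x;\epsilon)=\big(\alpha_k+\beta\Lambda_{3-k}(x_{3-k})\big)
\lambda_k(x_k).
\end{equation}
Here $\alpha_k=(1-\gamma)\epsilon_k+\gamma(1-p)$ and $\beta=\gamma p$,
where $\gamma$ is the punctured fraction and $p$ is the source
correlation parameter. Def.~\ref{def:system} holds with
$\D=\mathrm{diag}(d_1,d_2)$ and
\begin{align*}
F&=\alpha_1\Lambda_1(x_1)+\alpha_2\Lambda_2(x_2)
+\beta\Lambda_1(x_1)\Lambda_2(x_2),\\
G&=\sum_{k=1}^2d_k\int_0^{x_k}\big(1-\rho_k(1-s)\big)\,\mathrm{d}s.
\end{align*}
Thus~\eqref{eq:coupled} converges to zero if
\[
w\,\Delta E(\epsilon)>\sum_{k=1}^2d_k\big(\gamma+(1-\gamma)\epsilon_k\big).
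\]
Because of puncturing, $\f(\x;0)$ does not vanish identically here, but
case~i) does not require it to.

\subsection{Erasure Multiple-Access Channel}

The two-user adder channel with erasure rate $\epsilon$ also leads
to~\eqref{eq:twouser}, now with $\alpha_1=\alpha_2=\epsilon$ and
$\beta=(1-\epsilon)/2$. The same formulas for $\g$, $\D$, $F$, and $G$
apply, and $\f$ is non-decreasing in $\epsilon$ because $\Lambda_k\le1$.
The sufficient condition becomes
$w\,\Delta E(\epsilon)>(1+\epsilon)(d_1+d_2)/2$.

\subsection{Protograph Codes on the BEC}

Let $e_1,\dots,e_d$ be the non-zero entries of a protograph
matrix~\cite{Thorpe03}. Let $R_i$ and $B_j$ index those in row $i$ and in
column $j$. With $\D=\mathrm{diag}(e_1,\dots,e_d)$, the updates are
$\f=F'\D^{-1}$ and $\g=G'\D^{-1}$, where
\begin{align*}
F&=\sum_j\epsilon_j\prod_{k\in B_j}x_k^{e_k},\\
G&=\sum_ke_kx_k-\sum_i\Big(1-\prod_{k\in R_i}(1-x_k)^{e_k}\Big).
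\end{align*}
Each $f_k$ is an erasure rate times a non-constant monomial in $\x$, and
each $1-g_k$ is a monomial in $\one-\x$. So Def.~\ref{def:system} holds.
Since $C\le\mathrm{Tr}(\D)$, the coupled recursion converges to zero
whenever $w\,\Delta E(\epsilon)$ exceeds the number of edges in the
protograph.

\section{Conclusions}

The threshold-saturation theorem of~\cite{YJNP-vector} follows from two
first-order inequalities, applied once along an orbit of the uncoupled
recursion and once along the running maximum of a coupled fixed point.
Lem.~\ref{lem:main} takes the place of the one-sided system, the coupled
potential, and the shift and Hessian estimates
in~\cite[Lems.~6--11]{YJNP-vector}. The argument covers every monotone
gradient system with a positive energy gap and shows that any width above
$\mathrm{Tr}(\D)/\Delta E(\epsilon)$ is sufficient.

\end{document}
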